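# Lower Bounds for Accelerated Compressed Gradient Descent with Nonconvex Local Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated methods can compress their messages without needing more rounds. For $n$ workers with convex losses and independent $\omega$-compressors, this is possible for $\omega$ up to order $\min\{\sqrt n,\sqrt\kappa\}$, where $\kappa=L/\mu$. The ADIANA theorem of Li et al. (2020) is stated under weaker hypotheses: the local losses are $L$-smooth, and only their average is $\mu$-strongly convex. We determine the worst-case round complexity under these hypotheses, up to logarithmic factors in $\kappa$.

For $n\ge2$, large $\kappa$ and small $\epsilon$, every randomized protocol with erasure compressors needs
$$\Omega\Big(\big(\omega+\sqrt\kappa+\omega\sqrt\kappa/n^{1/4}\big)\log\tfrac1\epsilon\Big)$$
rounds. The hard instances are quadratics whose dimension is polynomial in $n$, $\kappa$, $1/\epsilon$ and the number of local gradient evaluations. Hence no method attains the stated ADIANA rate without an assumption on local convexity.

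We extend the bound to $\ell$-weakly convex losses for every $\ell\in[0,L]$, and give a method that matches it up to logarithmic factors for all independent $\omega$-compressors. The same instances give an $\Omega(n^{3/4}\sqrt\kappa\log\frac1\epsilon)$ oracle lower bound for strongly convex sums of *individually* smooth functions, when $\kappa$ is at least a constant multiple of $\sqrt n$. This matches Katyusha X and was previously known under average smoothness.

## 1 Introduction

In federated learning, a server trains one model on data held by many devices, and the uploads from these devices are often the main cost. The training problem is
$$\min_{x\in\mathbb R^d}\Big\{P(x):=f(x)+\psi(x)\Big\},\qquad f:=\frac1n\sum_{i=1}^nf_i,\tag{1}$$
where worker $i$ holds the loss $f_i$ and $\psi$ is a proper closed convex regularizer. We write $x^*$ for the minimizer and work under the following assumption.

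**Assumption 1.** The average $f$ is $\mu$-strongly convex, with $\mu>0$. Each $f_i$ has an $L$-Lipschitz gradient, and each $f_i+\frac\ell2\|\cdot\|^2$ is convex, where $0\le\ell\le L$.

The case $\ell=0$ describes convex local losses. At $\ell=L$ the last condition follows from smoothness. Nonconvex losses with a strongly convex average arise, for example, in shift-and-invert methods for principal component analysis (Garber et al., 2016). Throughout, $\kappa:=L/\mu$.

### 1.1 Accelerated methods with compressed communication

Li, Kovalev, Qian and Richtárik (2020) combined momentum with the shifted compression of DIANA (Mishchenko et al., 2019). Up to the factor $\log\frac1\epsilon$, their method ADIANA takes
$$O\Big(\omega+\sqrt\kappa+\omega\sqrt{\kappa/n}+\omega^{3/4}n^{-1/4}\sqrt\kappa\Big)\tag{2}$$
rounds, where $\omega$ measures the variance of the compressors (Definition 1). For $\omega\le\min\{n^{1/3},\sqrt\kappa\}$ this is the rate of uncompressed accelerated gradient descent, so compression is free.

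He, Huang and Yuan (2023) removed the last term of (2) for strongly convex $f_i$, which raises $n^{1/3}$ to $\sqrt n$. They also proved a matching lower bound for linear-span methods. Theirs is the closest earlier lower bound to ours.

Theorem 4 of Li et al. states (2) for smooth $f_i$ with a strongly convex average, that is, for $\ell=L$. The proof of their Lemma 2, however, uses the inequality
$$f(u)-f(x)-\langle\nabla f(x),u-x\rangle\ge\frac1{2Ln}\sum_i\|\nabla f_i(u)-\nabla f_i(x)\|^2 .$$
This holds for convex $f_i$ and can fail otherwise. Local convexity was presumably intended, and our results do not affect their theorem in that case.

### 1.2 Sums of nonconvex functions

The same hypotheses have been studied on a single machine that samples components. Shalev-Shwartz (2016) and Garber et al. (2016) obtained the complexity $\widetilde O(n+n^{3/4}\sqrt\kappa)$, and Allen-Zhu and Yuan (2016) separated the roles of $\ell$ and $L$. Katyusha X (Allen-Zhu, 2018) needs $O((n+n^{3/4}\sqrt\kappa)\log\frac1\epsilon)$ component gradients.

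Zhou and Gu (2019) and Xie, Luo and Zhang (2019) proved $n^{3/4}\sqrt\kappa$ lower bounds for span methods under *average* smoothness. That assumption allows a single component to have smoothness constant $\sqrt nL$. When every component is $L$-smooth, the best lower bound we know is the $n+\sqrt{n\kappa}$ bound for convex components (Woodworth and Srebro, 2016).

Peng, Tang and Jia (2026) recently closed the corresponding gap for nonconvex and Polyak–Łojasiewicz objectives. For approximate local minima, Zhou (2026) obtains a factor $n^{3/4}$ under average smoothness and $\sqrt n$ under individual smoothness.

## 2 Contributions

The discrepancy in Section 1.1 leads to the following question.

*How much compression is free when only the average loss is convex?*

The answer is governed by
$$\mathcal R(\ell):=\omega+\sqrt\kappa+\omega\sqrt{\frac\kappa n}+\omega\sqrt\kappa\Big(\frac{\ell}{nL}\Big)^{1/4}.$$
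With $\Lambda:=\max\{L/n,\sqrt{\ell L/n}\}$, this is of order $\omega+\sqrt\kappa+\omega\sqrt{\Lambda/\mu}$.

**Table 1.** Rounds with independent $\omega$-compressors. The logarithm of the accuracy is omitted.

| Result | Local losses | Rounds | Methods covered by the lower bound |
|---|---|---|---|
| Li et al. (2020) | convex (used in the proof) | bound (2) | – |
| He et al. (2023) | strongly convex | $\Theta(\mathcal R(0))$ | linear-span |
| **Theorem 1** | any $\ell\in[0,L]$ | $\Omega(\mathcal R(\ell))$ | randomized, in high dimension |
| **Theorem 4** | any $\ell\in[0,L]$ | $O(\mathcal R(\ell)\log2\kappa)$ | – |

### 2.1 A lower bound for randomized protocols

Theorem 1 allows local steps, arbitrary encodings and an unlimited downlink. It uses erasure compressors, and it requires the dimension to be polynomially larger than the number of local gradient evaluations. It has three consequences.

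* Free compression requires $\omega=O(\min\{\sqrt\kappa,\sqrt n,(nL/\ell)^{1/4}\})$. With smoothness alone, the threshold in $n$ is $n^{1/4}$.
* No method achieves (2) at $\ell=L$. For large $\kappa$, the lower bound exceeds (2) by a factor of order $n^{1/12}$ at $\omega=n^{1/3}$, and of order $n^{1/4}$ at $\omega=n$.
* For $\omega\ge1$, the expression in (2) equals $\mathcal R(L/\omega)$. It is therefore a lower bound for $(L/\omega)$-weakly convex losses.

Theorem 3 gives an explicit example with the same $\omega\sqrt\kappa/n^{1/4}$ behavior for random sparsification and zero-respecting methods.

### 2.2 Finite sums

Theorem 2 shows that randomized algorithms need $\Omega(n\sqrt{\Lambda/\mu}\log\frac1\epsilon)$ component evaluations in high dimension, once $\Lambda/\mu$ exceeds a constant. At $\ell=L$ this is $\Omega(n^{3/4}\sqrt\kappa\log\frac1\epsilon)$. In this range Katyusha X is thus optimal under individual smoothness.

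### 2.3 A nearly matching method

Algorithm 1 sends one compressed vector per worker per round. It handles the regularizer $\psi$ and all independent $\omega$-compressors. Its rate exceeds the lower bound by a factor $O(\log 2\kappa)$. We do not know whether this factor can be removed in general.

## 3 Compression Operators and Protocols

**Definition 1 (Compression operator).** A random map $\mathcal C:\mathbb R^d\to\mathbb R^d$ is an $\omega$-compressor if $\mathbb E[\mathcal C(x)]=x$ and $\mathbb E\|\mathcal C(x)-x\|^2\le\omega\|x\|^2$ for all $x$. Draws are independent across workers and rounds.

### 3.1 Examples

We write $p:=1/(1+\omega)$.

**Example 1 (Erasure).** $\mathcal C(x)=x/p$ with probability $p$, and $\mathcal C(x)=0$ otherwise.

**Example 2 (Random sparsification).** If $pd$ is an integer, $\mathcal C$ keeps $pd$ uniformly chosen coordinates, divides them by $p$, and sets the others to zero.

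### 3.2 Protocols

**Definition 2 (Protocol).** A protocol with budget $T$ runs for $K$ rounds, with shared randomness. In each round:

1. The server sends arbitrary messages to the workers.
2. Worker $i$ evaluates $(f_i,\nabla f_i)$ at adaptively chosen points, at most $T$ times over the whole run.
3. Worker $i$ forms a vector as an arbitrary measurable function of what it has seen, and the server receives its compression.

At the end, the server outputs a point $\hat x$.

Let $\mathcal Q_d$ be the set of instances on $\mathbb R^d$ with $\psi=0$ and quadratic $f_i$ that satisfy Assumption 1 and $\sum_i\|\nabla f_i(0)\|^2\le n^2\|\nabla f(0)\|^2$. The last condition ensures that hardness does not come from huge initial gradients. We call a method *$\epsilon$-accurate* if $\mathbb E\|\hat x-x^*\|^2\le\epsilon\|x^*\|^2$ on every instance in $\mathcal Q_d$.

## 4 Lower Bounds

### 4.1 The hard instance

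Suppose $n\ge2$ and $\Lambda\ge2880\mu$. Set
$$\gamma_0=\max\Big\{1,\frac{n\ell}L\Big\},\quad r=\Big\lceil\frac{\gamma_0d}n\Big\rceil,\quad\gamma=\frac{nr}d,\quad\nu=\frac{20n}\kappa,\quad a=(\sqrt\gamma-1)^2-\nu .$$
Let $G_1,\dots,G_n\in\mathbb R^{r\times d}$ have independent $\mathcal N(0,1/d)$ entries, and stack them into $G\in\mathbb R^{nr\times d}$. For a fixed unit vector $e$, define
$$f_i(x)=\frac L{10n}\Big(\frac n2\|G_ix\|^2-\frac a2\|x\|^2-\langle e,x\rangle\Big).\tag{3}$$
For large $d$, this instance lies in $\mathcal Q_d$ with high probability, and its minimizer is $X=(G^\top G-aI)^{-1}e$. Since $\Lambda=L\sqrt{\gamma_0}/n$, the rate parameter below satisfies
$$\theta:=\big(\nu/\sqrt\gamma\big)^{1/2}\le\sqrt{20\mu/\Lambda}\le\tfrac1{12}.\tag{4}$$

The idea is that averaging the independent Hessians leaves a spectrum whose width is of order $\Lambda$. The shift $a$ moves its lower edge to about $\mu$, at the price of local convexity. Reducing the error by a constant factor then takes about $1/\theta$ Krylov steps. Each step needs new information from a constant fraction of the workers, and this takes about $1+\omega$ rounds to arrive.

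### 4.2 Complexity theory

Here $c$ and $C$ are positive absolute constants.

**Theorem 1 (Rounds).** Let $n\ge2$, $\omega\ge0$, $0\le\ell\le L$, $\kappa\ge10^4$, $0<\epsilon\le1/30$, $T\ge1$ and $d\ge(n\kappa T/\epsilon)^C$. Every $\epsilon$-accurate protocol with budget $T$ and erasure compressors has
$$K\ge c\,\mathcal R(\ell)\log\frac1\epsilon .$$

An iteration of ADIANA compresses two vectors. If the draws are independent, it counts as two rounds. The proof also covers several vectors sent under one draw. On $\mathcal Q_d$, the initial Lyapunov value of ADIANA with zero initialization is at most $\|x^*\|^2$ times a factor independent of $d$ and $\epsilon$. Letting $\epsilon\to0$ therefore justifies the comparison with (2) in Section 2.1.

**Theorem 2 (Finite sums).** Let $n\ge2$, $\Lambda\ge2880\mu$, $0<\epsilon\le1/30$ and $d\ge(n\kappa/\epsilon)^C$. Every $\epsilon$-accurate randomized algorithm that makes at most $T$ adaptive calls to the oracle $(i,x)\mapsto(f_i(x),\nabla f_i(x))$ has
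$$T\ge c\Big(\sqrt{n\kappa}+n^{3/4}\frac{(\ell L)^{1/4}}{\sqrt\mu}\Big)\log\frac1\epsilon .$$

For random sparsification the messages must be restricted, since a worker could encode a whole vector in one real number and repeat it in every coordinate. Call a protocol *zero-respecting* if every vector that a machine queries, sends or outputs is supported on coordinates that were nonzero in a gradient it computed or a vector it received. ADIANA with zero initialization has this property.

**Theorem 3 (Random sparsification).** Let $n\ge2$, $\kappa\ge100\sqrt n$ and $K\ge1$, and let $\omega\ge0$ be rational. In a suitable dimension there are explicit $L$-smooth quadratics, with $\mu$-strongly convex average, on which every zero-respecting $K$-round protocol with random sparsification satisfies
$$\mathbb E\|\hat x-x^*\|^2\ge\frac14\Big(1-\frac{5n^{1/4}}{(1+\omega)\sqrt\kappa}\Big)^K\|x^*\|^2 .$$
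No budget is needed here, but the dimension may be exponentially large.

### 4.3 Proof sketch

An *exploration* is a procedure that uses a random seed independent of $G$, adaptively picks pairs $(i,x)$, and observes $G_ix$ and $G_i^\top G_ix$. It does so at most $T$ times for each $i$. These observations determine $f_i(x)$ and $\nabla f_i(x)$.

We identify an exploration with the $\sigma$-field $\mathcal F$ that it generates. Let $Q_i$ be the span of the points used with index $i$, and put
$$V(\mathcal F)=\mathbb E\big\|X-\mathbb E[X\mid\mathcal F]\big\|^2,\qquad D(\mathcal F)=\frac1n\sum_{i=1}^n\mathbb E\,\mathrm{dist}^2(X,Q_i).$$
Thus $V(\mathcal F)$ is the least mean squared error of an estimate based on $\mathcal F$.

In Lemmas 1–3, $X$ is modified on an event of exponentially small probability, as specified in Appendix A.1. The dimension $d$ is at least a large fixed power of $n\kappa T$, and $\delta=(n\kappa T)^{O(1)}/\sqrt d$.

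The key lemma says that pooling all observations barely improves on the span of a typical single worker.

**Lemma 1.** Every exploration satisfies $V(\mathcal F)\ge(1-3\theta)D(\mathcal F)-\delta$.

Conversely, the span $Q_i$ cannot be much closer to $X$ than the posterior mean is.

**Lemma 2.** For every exploration and every $i$,
$$\mathrm{dist}^2(X,Q_i)\ge\|X-\mathbb E[X\mid\mathcal F]\|^2-\varepsilon_i,$$
where $\varepsilon_i\ge0$ is a random variable with $\mathbb E\varepsilon_i\le\delta$.

For a protocol, let $\mathcal F_k$ contain the shared randomness, the erasure pattern of the first $k$ rounds, and all observations of each worker up to its last unerased round among these. Combining the two lemmas with the conditional independence of the workers gives the following recursion.

**Lemma 3.** Each $\mathcal F_k$ is an exploration, and
$$V(\mathcal F_{k+1})\ge(1-6p\theta)V(\mathcal F_k)-4p\delta .$$

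Iterating yields the term $\omega\sqrt{\Lambda/\mu}$ in Theorem 1. Complete proofs are in the appendix.

Random quadratics were used for single-machine query lower bounds by Simchowitz (2018) and Braverman et al. (2020). Conditioning a Gaussian matrix on adaptive products is the technique of Bolthausen (2014) and Bayati and Montanari (2011), and Lemma 1 is in the spirit of their state evolution. Its new feature is that the workers may have explored unrelated subspaces.

## 5 A Nearly Optimal Method

### 5.1 The algorithm

The outer loop of Algorithm 1 is an inexact accelerated proximal point method, as in Lin et al. (2015) and Frostig et al. (2015). The inner loop is an accelerated stochastic method (Lan, 2012) with DIANA shifts. A proximal term of weight $\lambda\ge\Lambda$ is enough to control the compression variance, even when the regularized local losses remain nonconvex.

> **Algorithm 1**
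>
> **Input:** $x^0\in\operatorname{dom}\psi$ and parameters $\lambda,\tau,\eta,J$.
> Set $y=z=w^0=v^0=x^0$ and $h_1=\dots=h_n=0$.
>
> For $t=0,1,2,\dots$:
> 1. Set $\bar x^t=(w^t+\eta v^t)/(1+\eta)$.
> 2. Repeat for $J$ rounds:
>    * the server broadcasts $x=(1-\tau)y+\tau z$;
>    * worker $i$ sends $m_i=\mathcal C_i(\nabla f_i(x)-h_i)$;
>    * $g=\frac1n\sum_i(h_i+m_i)$, and then $h_i\leftarrow h_i+p\,m_i$;
>    * $z\leftarrow\operatorname{prox}_{(\tau/\lambda)\psi}\big((1-\tau)z+\tau\bar x^t-\frac\tau\lambda g\big)$;
>    * $y\leftarrow(1-\tau)y+\tau z$.
> 3. Set $w^{t+1}=y$ and $v^{t+1}=w^t+(w^{t+1}-w^t)/\eta$.

### 5.2 Convergence theory

**Theorem 4.** Let Assumption 1 hold, and let the $\mathcal C_i$ be independent $\omega$-compressors. Choose
$$\lambda=\max\{\mu,\Lambda,p^2L\},\quad\tau=\frac p{300},\quad\eta=\sqrt{\frac\mu{\lambda+\mu}},\quad J=\Big\lceil\frac4\tau\log\frac{74\lambda}\mu\Big\rceil .$$
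With $\Delta_0=P(x^0)-P(x^*)+\frac1{n^2\mu}\sum_i\|\nabla f_i(x^0)\|^2$, we have
$$\mathbb E\|w^t-x^*\|^2\le12\Big(1-\frac\eta4\Big)^t\frac{\Delta_0}\mu .$$
For $\epsilon\in(0,1)$, the error is thus at most $\epsilon\Delta_0/\mu$ after $O\big(\mathcal R(\ell)\log(2\kappa)\log\frac2\epsilon\big)$ rounds.

On $\mathcal Q_d$ with $x^0=0$ we have $\Delta_0/\mu\le2\kappa^2\|x^*\|^2$. For $\epsilon\le1/\kappa$, Theorems 1 and 4 therefore differ by a factor $O(\log\kappa)$.

### 5.3 Proof sketch

Fix a center $\bar x$, and let $u$ minimize $\Phi=P+\frac\lambda2\|\cdot-\bar x\|^2$. Define
$$\mathcal E=\Phi(y)-\Phi(u)+\frac\lambda2\|z-u\|^2,\qquad H=\frac1{n^2\lambda}\sum_i\|h_i-\nabla f_i(u)\|^2,\qquad\Gamma=\mathcal E+\frac H{22500}.$$
The inner loop contracts $\Gamma$, and moving the center increases it by a controlled amount.

**Lemma 4.** One round gives $\mathbb E\,\Gamma^+\le(1-\tau/2)\Gamma$, conditionally on the past.

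**Lemma 5.** If the center moves from $\bar x$ to $\bar x'$ while $y,z,h_i$ stay fixed, the new value satisfies $\Gamma'\le2\Gamma+3\lambda\|\bar x'-\bar x\|^2$.

Theorem 4 follows by adding a multiple of $\Gamma$ to Nesterov's potential for the Moreau envelope of $P$.

# Appendix

## A Proofs of the Lower Bounds

### A.1 Properties of the instance

Let $B=n\kappa T$. A quantity is *moderate* if its size is at most $B^{O(1)}$, and $s\approx s'$ means $|s-s'|\le B^{O(1)}/\sqrt d$. All exponents are absolute, and in particular do not depend on the exploration. We assume that $d$ is at least a sufficiently large fixed power of $B$.

We have $r\le d$ and $\gamma_0\le\gamma\le\min\{n,\gamma_0+n/d\}$. By (4), $\nu\le n$. Both $1/\nu$ and $1/\theta$ are moderate.

**The good event.** Let $\mathcal G$ be the open set of matrices with $G^\top G-aI\succ\frac\nu2I$ and $\|G_i\|<3$ for all $i$. On $\mathcal G$,
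$$\nabla^2f\succeq\frac{L\nu}{20n}I=\mu I,\qquad-\frac{La}{10n}I\preceq\nabla^2f_i\preceq\frac{L(9n+\nu)}{10n}I\preceq LI .$$
Also $a\le\gamma-1-\nu\le\gamma_0-1\le n\ell/L$, and all $\nabla f_i(0)$ are equal. So (3) belongs to $\mathcal Q_d$.

We use the following bound of Davidson and Szarek (2001). For a standard Gaussian $N\times N'$ matrix with $N\ge N'$, each of the events $\sigma_{\max}\ge\sqrt N+\sqrt{N'}+t$ and $\sigma_{\min}\le\sqrt N-\sqrt{N'}-t$ has probability at most $e^{-t^2/2}$.

If $\sigma_{\min}(G)>\sqrt\gamma-1-\theta^2/4$, then $\sigma_{\min}(G)^2>(\sqrt\gamma-1)^2-\nu/2$. Hence
$$\mathbb P(G\notin\mathcal G)\le(n+1)e^{-d\theta^4/32}.\tag{5}$$
By Cauchy–Schwarz, a random variable whose $L^2$ norm is at most $B^{O(1)}d$ contributes $\approx0$ outside $\mathcal G$. We use this without further comment.

**Lipschitz extensions.** On $\mathcal G$ put
$$R=(G^\top G-aI)^{-1},\qquad S=I-GRG^\top,\qquad X=Re,\qquad Y=GX,$$
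so that
$$G^\top Y=aX+e.\tag{6}$$
These objects have moderate operator norms, and $R\succeq I/(10n)$. By the resolvent identity, they are Lipschitz on $\mathcal G$ in the Frobenius norm, with moderate constants.

Using Kirszbraun's theorem and projection onto a ball, we extend $X$ and $Y$ to all $G$ with the same bounds and Lipschitz constants. From now on $X$ and $Y$ denote these extensions.

**Traces.** Let $S_{ii}$ be the $i$-th $r\times r$ diagonal block of $S$. Define
$$\alpha=\mathbb E\Big[\frac{\operatorname{tr}R}d\,\Big|\,\mathcal G\Big],\qquad\beta=\mathbb E\Big[\frac{\operatorname{tr}S}{nr}\,\Big|\,\mathcal G\Big].$$
Then $\alpha>0$, and $\alpha$, $1/\alpha$ and $\beta$ are moderate. The identity $\operatorname{tr}S=nr-d-a\operatorname{tr}R$ gives
$$\gamma\beta=\gamma-1-a\alpha.\tag{7}$$

The set $\mathcal G$ is invariant under right rotations and permutations of the blocks. Therefore $\mathbb E[\langle e,X\rangle\mid\mathcal G]=\alpha$ and $\mathbb E[\operatorname{tr}S_{ii}/r\mid\mathcal G]=\beta$. The normalized traces are Lipschitz on $\mathcal G$ with moderate constants. The Gaussian Poincaré inequality, applied to bounded extensions of them, yields
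$$\mathbb E\Big[1_{\mathcal G}\Big|\frac{\operatorname{tr}R}d-\alpha\Big|\Big]\approx0,\qquad\mathbb E\Big[1_{\mathcal G}\Big|\frac{\operatorname{tr}S_{ii}}r-\beta\Big|\Big]\approx0.\tag{8}$$

**Conditioning.** Fix an exploration $\mathcal F$. Let $\Pi_i$ and $\Pi_i'$ be the orthogonal projectors onto $Q_i^\perp\subseteq\mathbb R^d$ and $(G_iQ_i)^\perp\subseteq\mathbb R^r$. Both are $\mathcal F$-measurable, and their kernels have dimension at most $T$. Put
$$\bar\Pi=\frac1n\sum_i\Pi_i,\qquad\Pi'=\operatorname{diag}(\Pi_1',\dots,\Pi_n').$$
Decompose $G=M+\Xi$ blockwise, with
$$M_i=G_i(I-\Pi_i)+(I-\Pi_i')G_i\Pi_i,\qquad\Xi_i=\Pi_i'G_i\Pi_i .$$
The matrix $M$ is $\mathcal F$-measurable, and $\mathbb E\|M\|_F^2\le2T\sum_i\mathbb E\|G_i\|^2$ is moderate.

Each observation consists of two linear measurements of $G$: first $G_ix$, and then $G_i^\top u$ with $u=G_ix$. The directions of each measurement are determined by earlier data. Orthogonal components of an isotropic Gaussian are independent, so induction on the measurements gives:

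> $(\ast)$ Given $\mathcal F$, the blocks $\Xi_i$ are independent and distributed as $\Pi_i'G_i'\Pi_i$, where $G'$ is an independent copy of $G$.

Write $\tilde X=X-\mathbb E[X\mid\mathcal F]$ and $\tilde Y=Y-\mathbb E[Y\mid\mathcal F]$. By $(\ast)$ and the Poincaré inequality, their conditional covariance matrices are at most $(B^{O(1)}/d)I$. So every $\mathcal F$-measurable matrix $W$ of the appropriate width satisfies
$$\mathbb E\|W\tilde X\|^2\le\frac{B^{O(1)}}d\,\mathbb E\|W\|_F^2,\quad\text{and likewise for }\tilde Y.\tag{9}$$

### A.2 Proof of Lemmas 1 and 2

*Proof of Lemma 1.* Abbreviate $V=V(\mathcal F)$ and $D=D(\mathcal F)=\mathbb E\langle X,\bar\Pi X\rangle$, and let $U=\mathbb E\|\tilde Y\|^2$.

**Step 1: integration by parts.** We claim that for $u\in\{Y,\tilde Y\}$ and $v\in\{X,\tilde X\}$,
$$\mathbb E\langle u,\Xi v\rangle\approx\gamma\beta\,\mathbb E\langle X,\bar\Pi v\rangle-\alpha\,\mathbb E\langle u,\Pi'Y\rangle.\tag{10}$$
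We also claim that (10) holds for $v=e$, with the last term omitted.

Given $\mathcal F$, let $Z$ be an independent copy of $\Xi$. Let $\partial_Z$ be the derivative with respect to $\Xi$ in direction $Z$, with $\mathcal F$-measurable quantities held fixed. Gaussian integration by parts for bounded Lipschitz functions gives
$$\mathbb E\langle u,\Xi v\rangle=\mathbb E\big[\langle\partial_Zu,Zv\rangle+\langle u,Z\,\partial_Zv\rangle\big].$$
After averaging over $Z$, the integrand has size at most $B^{O(1)}d$. We may therefore restrict to $\mathcal G$, where
$$\partial_ZX=-RZ^\top Y-RG^\top ZX,\qquad\partial_ZY=SZX-GRZ^\top Y .$$
For $v\in\{X,\tilde X\}$ the integrand is then
$$X^\top Z^\top SZv-Y^\top Z(RG^\top)Zv-u^\top ZRZ^\top Y-u^\top Z(RG^\top)ZX .$$
For $v=e$ only the first two terms occur.

By $(\ast)$,
$$\mathbb E_Z[Z^\top SZ]=\frac1d\sum_i\operatorname{tr}(\Pi_i'S_{ii})\,\Pi_i,\qquad\mathbb E_Z[ZRZ^\top]=\operatorname{diag}\Big(\frac{\operatorname{tr}(\Pi_iR)}d\,\Pi_i'\Big)_{i\le n}.$$
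The $i$-th block of $\mathbb E_Z[Z(RG^\top)Z]$ is $\frac1d\Pi_i'G_iR\,\Pi_i$, so the second and fourth terms contribute $\approx0$.

Deleting the projectors inside the traces changes them by at most $T\|S\|$ and $T\|R\|$, respectively. Since $r/d=\gamma/n$, (8) lets us replace the two displayed matrices by $\gamma\beta\bar\Pi$ and $\alpha\Pi'$. This proves both claims.

**Step 2: the scalar equations.** Apply Step 1 to the exploration with no queries, with $u=Y$ and $v=e$. Here $\Xi=G$ and $\bar\Pi=I$. By (6), the result reads $1+a\alpha\approx\gamma\beta\alpha$. Together with (7), this gives
$$(\gamma\beta-a)\alpha\approx1,\qquad\beta(1+\alpha)\approx1.\tag{11}$$
Put $q=\sqrt\gamma\,\alpha/(1+\alpha)$. Then
$$a\approx\frac\gamma{1+\alpha}-\frac1\alpha=\gamma+1-\sqrt\gamma\Big(q+\frac1q\Big).$$
Since $a=\gamma+1-2\sqrt\gamma-\nu$, we get $(1-q)^2/q\approx\theta^2$. For our range of $d$, this implies $(1-q)^2/q\le2\theta^2$. If $q\le1$, then $1-q^2\le2(1-q)\le2\sqrt2\,\theta$. So in all cases
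$$q^2\ge1-3\theta.\tag{12}$$

**Step 3: the variance of $X$.** Take $u=Y$ and $v=\tilde X$. By (9), $\mathbb E\langle Y,M\tilde X\rangle\approx0$. Using (6),
$$\mathbb E\langle Y,\Xi\tilde X\rangle\approx\mathbb E\langle G^\top Y,\tilde X\rangle\approx\mathbb E\langle aX+e,\tilde X\rangle=aV .$$
Since $\|I-\bar\Pi\|_F^2\le T$, (9) also gives $\mathbb E\langle X,\bar\Pi\tilde X\rangle\approx V$. Thus (10) becomes $(\gamma\beta-a)V\approx\alpha\,\mathbb E\|\Pi'Y\|^2$. Multiplying by $\alpha$ and using (11),
$$V\approx\alpha^2\,\mathbb E\|\Pi'Y\|^2\ge\alpha^2\,\mathbb E\|\Pi'\tilde Y\|^2\approx\alpha^2U.\tag{13}$$
The inequality holds because $\Pi'$ is $\mathcal F$-measurable. The last step uses (9) and $\|I-\Pi'\|_F^2\le nT$.

**Step 4: the variance of $Y$.** Take $u=\tilde Y$ and $v=X$. By (9),
$$\mathbb E\langle\tilde Y,\Xi X\rangle\approx\mathbb E\langle\tilde Y,GX\rangle\approx U,\qquad\mathbb E\langle\tilde Y,\Pi'Y\rangle\approx U .$$
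So (10) gives $(1+\alpha)U\approx\gamma\beta D$. By (11), $\alpha^2U\approx q^2D$. Combining this with (12) and (13) proves the lemma. $\square$

*Proof of Lemma 2.* Let $W$ be the orthogonal projector onto the span of $Q_i$ and $\mathbb E[X\mid\mathcal F]$. Then
$$\mathrm{dist}^2(X,Q_i)\ge\|(I-W)X\|^2=\|\tilde X\|^2-\|W\tilde X\|^2 .$$
Take $\varepsilon_i=\|W\tilde X\|^2$ and apply (9), with $\|W\|_F^2\le T+1$. $\square$

### A.3 Proof of Lemma 3 and Theorems 1 and 2

*Proof of Lemma 3.* By induction on $k$, everything the server has seen after $k$ rounds is $\mathcal F_k$-measurable. This remains true if an unerased round delivers all that the worker knows.

Let $O_i$ be the list of all queries and observations of worker $i$ through round $k+1$. It is a function of $G_i$ and of $\mathcal F_k$-measurable data. For $I\subseteq[n]$, let $\mathcal F^I$ be generated by $\mathcal F_k$ and $(O_i)_{i\in I}$.

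If $\mathcal F_k$ is an exploration, then so is $\mathcal F^I$: we continue it by making the outstanding queries of the workers in $I$. We obtain $\mathcal F_{k+1}$ by drawing $I$ independently, including each worker with probability $p$, and adding $I$ to the seed. Hence all these $\sigma$-fields are explorations.

Put $V=V(\mathcal F_k)$, $\Delta(I)=V-V(\mathcal F^I)$ and $\Delta=\Delta([n])$. By $(\ast)$, the lists $O_i$ are independent given $\mathcal F_k$. Apply the Hoeffding decomposition (Efron and Stein, 1981) to $\mathbb E[X\mid\mathcal F^{[n]}]$, conditionally on $\mathcal F_k$. It gives mutually orthogonal random vectors $X_A$, $A\subseteq[n]$, with $\mathbb E[X\mid\mathcal F^I]=\sum_{A\subseteq I}X_A$. Hence
$$\Delta(I)=\sum_{\emptyset\ne A\subseteq I}\mathbb E\|X_A\|^2 .$$
It follows that
$$\sum_i\Delta(\{i\})\le\Delta,\qquad V-V(\mathcal F_{k+1})=\sum_{A\ne\emptyset}p^{|A|}\,\mathbb E\|X_A\|^2\le p\Delta.\tag{14}$$

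The span $Q_i$ is the same in $\mathcal F^{\{i\}}$ and in $\mathcal F^{[n]}$. Applying Lemma 2 to each $\mathcal F^{\{i\}}$ and using (14) gives
$$D(\mathcal F^{[n]})\ge V-\Delta/n-\delta .$$
Lemma 1 for $\mathcal F^{[n]}$ now yields
$$V-\Delta\ge(1-3\theta)V-\Delta/n-2\delta .$$
Since $n\ge2$, we obtain $\Delta\le6\theta V+4\delta$. The second part of (14) completes the proof. $\square$

*Proof of Theorem 1.* We prove three lower bounds on $K$.

**The term $\omega\sqrt{\Lambda/\mu}$.** Suppose $\Lambda\ge2880\mu$ and use the instance (3). Let $E=\mathbb E\|X\|^2$. Since $R\succeq I/(10n)$ on $\mathcal G$, we have $E\ge1/(200n^2)$.

Lemma 1 gives $V(\mathcal F_0)\ge\frac34E-\delta$. Iterating Lemma 3,
$$V(\mathcal F_K)\ge\tfrac34(1-6p\theta)^KE-2\delta/\theta .$$
For an upper bound, project $\hat x$ onto a ball of moderate radius containing all values of $X$. This does not increase the error. Accuracy on $\mathcal G$ and (5) then give $V(\mathcal F_K)\le\epsilon E+\delta$.

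If $d\ge(B/\epsilon)^C$ with $C$ large, then $3\delta/\theta\le\epsilon E$. Hence $(1-6p\theta)^K\le4\epsilon$. Using (4) and the inequality $1-s\ge e^{-2s}$ on $[0,\frac12]$,
$$K\ge\frac1{12p\theta}\log\frac1{4\epsilon}\ge\frac{1+\omega}{54}\sqrt{\frac\Lambda\mu}\,\log\frac1{4\epsilon}.\tag{15}$$

**The term $\sqrt\kappa$.** As in Arjevani and Shamir (2015), split the workers into two groups, of sizes $n_1,n_2\ge n/3$. Let $F_1,F_2$ be the instance (3) for two workers, with $\ell=0$ and smoothness $2L/3$. Its parameter $\Lambda$ equals $L/3$, which is at least $2880\mu$.

Give every worker in group $j$ the loss $\frac n{2n_j}F_j$. On the good event this instance lies in $\mathcal Q_d$, and its average is $(F_1+F_2)/2$.

Regard each group as one worker with budget $nT$ that delivers all it knows in every round, and treat the erasure coins as shared randomness. The proof of (15), with $p=1$, gives
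$$K\ge\frac1{54}\sqrt{\frac\kappa3}\,\log\frac1{4\epsilon}.$$

**The term $\omega$.** Let $\omega>0$. Take $f_i=\frac\mu2\|x\|^2$ for $i\ge2$ and $f_1=\frac\mu2\|x\|^2-\sigma n\mu\langle e,x\rangle$, where $\sigma$ is a uniform random sign. Both instances lie in $\mathcal Q_d$, and $x^*=\sigma e$.

With probability $(1-p)^K\ge e^{-K/\omega}$, all messages of worker 1 are erased. On this event $\hat x$ is independent of $\sigma$, so its mean squared error is at least $1$. Thus $K\ge\omega\log\frac1\epsilon$.

**Combining the bounds.** If $\Lambda<2880\mu$, the third bound dominates $\omega\sqrt{\Lambda/\mu}\log\frac1\epsilon$ up to a constant. Also $\log\frac1{4\epsilon}\ge\frac12\log\frac1\epsilon$. Taking the largest of the applicable bounds proves the theorem. $\square$

*Proof of Theorem 2.* We may assume $T\le n\kappa/\epsilon$, since otherwise the claim is immediate. Then $d\ge(B/\epsilon)^{C'}$, where $C'$ is as large as needed if $C$ is.

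Use the instance (3). Let $\mathcal F_t$ be the exploration after $t$ calls, constant for $t\ge T$. Put $V_t=V(\mathcal F_t)$ and $b=\lfloor n/2\rfloor$.

For every outcome, choose $n-b$ indices that are not used in calls $t+1,\dots,t+b$. Their spans do not change during these calls. Apply the pointwise inequality of Lemma 2 for $\mathcal F_t$ to these indices, and for $\mathcal F_{t+b}$ to the other $b$. Bound the error terms by the sum of all $2n$ of them. Since $V_t\ge V_{t+b}$,
$$D(\mathcal F_{t+b})\ge\frac{(n-b)V_t+bV_{t+b}}n-2\delta\ge\frac{V_t+V_{t+b}}2-2\delta .$$
Lemma 1 gives $(1+3\theta)V_{t+b}\ge(1-3\theta)V_t-6\delta$, and hence
$$V_{t+b}\ge(1-6\theta)V_t-6\delta .$$
Exactly as for (15), we conclude that $\lceil T/b\rceil\ge\frac1{12\theta}\log\frac1{4\epsilon}$. The right side is at least $2$, and $b\ge n/3$. Therefore $T\ge\frac n{72\theta}\log\frac1{4\epsilon}$, and (4) finishes the proof. $\square$

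### A.4 Proof of Theorem 3

**The instance.** Let $b=n-1$, and take the rooted tree of depth $m$ in which every internal vertex has $b$ children. Give the root color $1$. Give the children of each vertex the $b$ colors in $[n]$ that differ from its own.

The coordinates are the vertices, padded with unused coordinates so that $pd$ is an integer. Let $A_i$ be the adjacency matrix of the edges that join a vertex of color $i$ to its parent. These edges form a matching, so $\|A_i\|\le1$. Define
$$f_i(x)=\frac12\Big(\mu+\frac{L\sqrt b}{2n}\Big)\|x\|^2-\frac L8x^\top A_ix-x_{\rm root}.$$
Each Hessian has norm at most $\mu+L/2\le L$. Summing the inequality
$$2|x_{\rm parent}x_{\rm child}|\le x_{\rm parent}^2/\sqrt b+\sqrt b\,x_{\rm child}^2$$
over all edges gives $\|\sum_iA_i\|\le2\sqrt b$. So $f$ is $\mu$-strongly convex.

**The minimizer.** By symmetry, $x^*$ has a common value $s_jb^{-j/2}$ at depth $j$, and this level contributes $s_j^2$ to $\|x^*\|^2$. Define $q\in(0,1)$ by
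$$q+\frac1q=2+\frac{4n}{\kappa\sqrt b}.$$
The optimality conditions at depths $1\le j\le m$ read $(q+1/q)s_j=s_{j-1}+s_{j+1}$, with $s_{m+1}=0$. Hence $s_j$ is proportional to $q^j-q^{2m+2-j}$.

As $m\to\infty$, the fraction of $\|x^*\|^2$ at depths greater than $j$ tends to $q^{2j+2}$. Fix $m>K$ so that this fraction is at least $\frac12q^{2j+2}$ for all $j\le K$. Since $n/\sqrt b\le\sqrt{2n}$, we have $(1-q)^2\le4\sqrt{2n}/\kappa$, and so
$$1-q^2\le5n^{1/4}/\sqrt\kappa\le\tfrac12 .$$

**Progress.** Let $U_0=\{\text{root}\}$. Form $U_k$ from $U_{k-1}$ by adding each child of a vertex in $U_{k-1}$ whose coordinate is kept, in round $k$, by the sparsifier of the worker of that child's color.

The union of $U_{k-1}$ with its children of color $i$ contains the root and is closed under the matching $A_i$. By induction, the vectors of worker $i$ in round $k$ are supported in this union, and the server's vectors after round $k$ are supported in $U_k$.

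Along any fixed path from the root to a leaf, the depth $N$ reached by $U_K$ is binomial with parameters $K$ and $p$. Therefore
$$\mathbb E\|\hat x-x^*\|^2\ge\sum_js_j^2\,\mathbb P(N<j)\ge\frac12\,\mathbb E\big[q^{2N+2}\big]\|x^*\|^2=\frac{q^2}2\big(1-p(1-q^2)\big)^K\|x^*\|^2 .$$
The bound on $1-q^2$ gives the claim. $\square$

## B Proofs for Algorithm 1

Note that $\mu\le\lambda\le L$, $L\le n\lambda$ and $\ell L\le n\lambda^2$. For a center $\bar x$, the function $F=f+\frac\lambda2\|\cdot-\bar x\|^2$ is $2L$-smooth and $\lambda$-strongly convex. Write
$$D_F(x,x')=F(x)-F(x')-\langle\nabla F(x'),x-x'\rangle$$
for its Bregman divergence, and similarly for other functions.

The function $\phi_i=f_i+\frac\ell2\|\cdot\|^2$ is convex and $2L$-smooth, so $\|\nabla\phi_i(x)-\nabla\phi_i(x')\|^2\le4LD_{\phi_i}(x,x')$. Hence
$$\|\nabla f_i(x)-\nabla f_i(x')\|^2\le8LD_{f_i}(x,x')+6\ell L\|x-x'\|^2 .$$
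Summing over $i$ and using $D_f\ge0$ gives our substitute for local convexity:
$$N(x,x'):=\frac1{n^2\lambda}\sum_i\|\nabla f_i(x)-\nabla f_i(x')\|^2\le12D_F(x,x').\tag{16}$$
Since $-\nabla F(u)\in\partial\psi(u)$, we also have
$$\frac\lambda2\|y-u\|^2\le D_F(y,u)\le\Phi(y)-\Phi(u).\tag{17}$$

### B.1 Proof of Lemmas 4 and 5

*Proof of Lemma 4.* Let $\xi=g-\nabla f(x)$. Since $y^+-x=\tau(z^+-z)$, smoothness of $F$ and convexity of $\psi$ give
$$\Phi(y^+)\le(1-\tau)\big(\Phi(y)-D_F(y,x)\big)+\tau\big(F(x)+\langle\nabla F(x),z^+-x\rangle+\psi(z^+)\big)+L\tau^2\|z^+-z\|^2 .$$
The point $z^+$ minimizes the $\lambda$-strongly convex function
$$s\mapsto\tau\Big(\langle\nabla F(x)+\xi,s\rangle+\psi(s)+\frac\lambda2\|s-x\|^2\Big)+\frac{\lambda(1-\tau)}2\|s-z\|^2 .$$
Compare its values at $z^+$ and $u$, and use $F(x)+\langle\nabla F(x),u-x\rangle+\frac\lambda2\|u-x\|^2\le F(u)$. This gives
$$\mathcal E^+\le(1-\tau)\big(\mathcal E-D_F(y,x)\big)+\tau\langle\xi,u-z^+\rangle-\Big(\frac{\lambda(1-\tau)}2-L\tau^2\Big)\|z^+-z\|^2 .$$
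The last coefficient is at least $\lambda/4$, because $\lambda\ge p^2L$. Since $\mathbb E\langle\xi,u-z\rangle=0$, Young's inequality yields
$$\mathbb E\,\mathcal E^+\le(1-\tau)\big(\mathcal E-D_F(y,x)\big)+\frac{\tau^2}\lambda\,\mathbb E\|\xi\|^2 .$$

By independence of the compressors and $\tau\omega\le1/300$,
$$\frac{\tau^2}\lambda\,\mathbb E\|\xi\|^2\le\frac{\tau^2\omega}{n^2\lambda}\sum_i\|\nabla f_i(x)-h_i\|^2\le\frac\tau{150}\big(N(x,u)+H\big).$$
For the shifts, expand the square and use $p\,\mathbb E\|m_i\|^2\le\|\nabla f_i(x)-h_i\|^2$. This gives
$$\mathbb EH^+\le(1-p)H+pN(x,u).$$

Since $p=300\tau$, these bounds combine to
$$\mathbb E\,\Gamma^+\le(1-\tau)\big(\mathcal E-D_F(y,x)\big)+\frac\tau{50}N(x,u)+(1-150\tau)\frac H{22500}.$$
Finally, (16) and (17) give
$$N(x,u)\le2N(y,x)+2N(y,u)\le24\big(D_F(y,x)+\mathcal E\big).$$
The claim follows because $24\tau/50\le\tau/2\le1-\tau$. $\square$

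*Proof of Lemma 5.* Let $\rho=\|\bar x'-\bar x\|$, and let primes refer to the new center. Monotonicity of $\partial\psi$ gives
$$\lambda\|u'-u\|^2\le D_F(u',u)+D_F(u,u')\le\lambda\langle\bar x'-\bar x,u'-u\rangle .$$
Hence $\|u'-u\|\le\rho$ and $D_F(u',u)\le\lambda\rho^2$. By (17) and Young's inequality,
$$\Phi'(y)-\Phi'(u')=\Phi(y)-\Phi(u')+\lambda\langle\bar x-\bar x',y-u'\rangle\le2\big(\Phi(y)-\Phi(u)\big)+\tfrac32\lambda\rho^2 .$$
Moreover $\frac\lambda2\|z-u'\|^2\le\lambda\|z-u\|^2+\lambda\rho^2$, and (16) gives $H'\le2H+24\lambda\rho^2$. Adding these bounds with their weights in $\Gamma$ proves the lemma. $\square$

### B.2 Proof of Theorem 4

Let $P_\lambda(x)=\min_s\{P(s)+\frac\lambda2\|s-x\|^2\}$ be the Moreau envelope. It is $\lambda$-smooth and $\mu'$-strongly convex, with $\mu'=\lambda\eta^2\ge\mu/2$. It has the same minimizer and minimum as $P$. The minimizer of $\Phi$ in stage $t$ is $u^t=\bar x^t-\nabla P_\lambda(\bar x^t)/\lambda$. Define
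$$\Psi_t=P_\lambda(w^t)-P(x^*)+\frac{\mu'}2\|v^t-x^*\|^2 .$$
Let $\Gamma_t$ and $\bar\Gamma_t$ be the values of $\Gamma$ at the start and end of stage $t$, and put $\chi=\lambda/\mu$. By Lemma 4 and the choice of $J$,
$$\mathbb E\bar\Gamma_t\le(74\chi)^{-2}\,\mathbb E\Gamma_t.\tag{18}$$

**The outer step.** If $w^{t+1}$ were equal to $u^t$, the stage would be one step of Nesterov's method on $P_\lambda$. The new potential would then be at most $(1-\eta)\Psi_t$. This standard inequality is Lemma 1 of Li et al. (2020) with $\omega=0$.

The error $\zeta=w^{t+1}-u^t$ moves $w^{t+1}$ by $\zeta$ and $v^{t+1}$ by $\zeta/\eta$. Use smoothness, the bound $\|\nabla P_\lambda\|^2\le2\lambda(P_\lambda-P(x^*))$, Young's inequality and (17). These give
$$\Psi_{t+1}\le\Big(1+\frac\eta2\Big)(1-\eta)\Psi_t+\Big(1+\frac2\eta\Big)\lambda\|\zeta\|^2\le\Big(1-\frac\eta2\Big)\Psi_t+\frac6\eta\bar\Gamma_t.\tag{19}$$

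**Moving the center.** Since $\bar x^t$ is a convex combination of $w^t$ and $v^t$, we have $\|\bar x^t-x^*\|^2\le4\Psi_t/\mu$. Lemma 5 and (19) then give
$$\Gamma_{t+1}\le2\bar\Gamma_t+24\chi(\Psi_t+\Psi_{t+1})\le48\chi\Psi_t+\frac{146\chi}\eta\bar\Gamma_t .$$

**The Lyapunov function.** Set $\Theta_t=\Psi_t+\frac\eta{192\chi}\Gamma_t$. The last two displays imply
$$\Theta_{t+1}\le\Big(1-\frac\eta4\Big)\Psi_t+\frac7\eta\bar\Gamma_t .$$
Since $\eta^{-2}\le2\chi$, we have $\frac7\eta(74\chi)^{-2}\le\frac12\cdot\frac\eta{192\chi}$. By (18), $\mathbb E\Theta_{t+1}\le(1-\eta/4)\,\mathbb E\Theta_t$.

**Initial values.** At the start, $\Psi_0$ and $\mathcal E$ are each at most $2(P(x^0)-P(x^*))$. By (16) and (17),
$$H\le\frac2{n^2\lambda}\sum_i\|\nabla f_i(x^0)\|^2+24\big(P(x^0)-P(x^*)\big).$$
Hence $\Theta_0\le3\Delta_0$. The error bound follows from $\|w^t-x^*\|^2\le4\Theta_t/\mu$.

Each stage takes $J$ rounds, and
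$$J/\eta=O\big((1+\omega)\sqrt{\lambda/\mu}\,\log2\kappa\big)=O\big(\mathcal R(\ell)\log2\kappa\big).$$
This gives the stated number of rounds. $\square$
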